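# THE OPTIMAL CONVERGENCE EXPONENT OF PRESCRIBED ITERATIONS WITH BOUNDED INERTIA FOR PROXIMAL SPLIT FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Inertial algorithms for split fixed point problems usually keep their inertial parameters below a bound $\theta$. We determine the acceleration that such a bound allows when the two mappings are proximal mappings on real Hilbert spaces. We consider $N$ inertial steps without a viscosity term, with inertial parameters in $[0,\theta]$ and nonnegative step sizes, all prescribed in advance. Put $m=\min\{N,(1-\theta)^{-1}\}$ and $p=\log_2(1+\sqrt2)$. We prove that the best worst-case squared residual of the last iterate is $m^{-2}(N/m)^{-p}$, up to a factor $C_\varepsilon(N/m)^{\varepsilon}$ for every $\varepsilon>0$. Hence every fixed $\theta<1$ gives the same optimal exponent as no inertia at all, and Nesterov's order $N^{-2}$ is attainable exactly when $1-\theta=O(1/N)$.

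*Key words and phrases:* Split common fixed point problem; Proximal mapping; Inertial method; Silver step sizes; Lower bound.

2020 *Mathematics Subject Classification.* 47J25, 65K15, 90C25, 90C60.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $S,T$ self-mappings of $H_1,H_2$, respectively. The Split Common Fixed Point Problem (SCFPP) of Censor and Segal [5] asks for a point of

$$\Gamma=\{x\in Fix(S): Ax\in Fix(T)\}. \tag{1.1}$$

Its usual search direction and squared residual are

$$z(x)=x-Sx+A^*(I-T)Ax,\qquad \mathcal R(x)=\|x-Sx\|^2+\|Ax-TAx\|^2 .$$

Wang [19] proposed the following method, and Chen *et al.* [6] studied it for demimetric mappings.

**Algorithm 1.1.** *With $\tau(x)=\mathcal R(x)/\|z(x)\|^2$ and a relaxation parameter $\alpha>0$, set $x_{n+1}=x_n-\alpha\tau(x_n)z(x_n)$.*

In 2024, Olona, Maharaj and Narain [18] added the resolvent $T^{F,\phi}_{r_n}$ of a mixed equilibrium problem and a viscosity term given by a contraction $g$. To speed the method up, they also added an inertial step.

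**Algorithm 1.2.** *Fix $\theta\in(0,1)$, take $0\le\theta_n\le\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, and set*

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta_nw_n+(1-\beta_n)T^{F,\phi}_{r_n}w_n,\\ x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)\big(y_n-\alpha\tau(y_n)z(y_n)\big).\end{cases}$$

A fixed bound $\theta<1$ has been standard since the work of Alvarez and Attouch [3]. The theorem in [18] concerns strong convergence, and the gain in speed is supported there by an experiment. This leaves the question of how much speed inertia can give under such a bound, if the step sizes are chosen as well as possible.

We study this question for proximal mappings $S$ and $T$, the setting of [16]. These are the resolvents of mixed equilibrium problems with zero bifunction. They are demimetric and include the metric projections. For them $z$ is the gradient of a smooth convex function, and the two extreme cases are understood.

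* With inertial parameters tending to $1$, Nesterov's method [17] has error $O(N^{-2})$ after $N$ steps.
* Without inertia, the silver step sizes of Altschuler and Parrilo [2] give $O(N^{-p})$, where
$$p=\log_2(1+\sqrt2)\approx1.2716 .$$
After work of Ma and Chen [14] and of Jung, Cho and Yun [10], Ye and Liu [20] proved in 2026 that this exponent is optimal for prescribed nonnegative steps. Jeong and Hong [9] then obtained the exact order.

Motivated by the bound in Algorithm 1.2, we treat the whole range between these cases. Let $E(N,\theta)$ be the best worst-case value of $\mathcal R(x_N)$ for the iteration

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-h_nz(w_n),$$

with prescribed $\theta_n\in[0,\theta]$ and $h_n\ge0$. The worst case is taken over proximal problems with $\|A\|\le1$ and $\operatorname{dist}(x_0,\Gamma)\le1$. With $m=\min\{N,(1-\theta)^{-1}\}$, we prove that for every $\varepsilon>0$

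$$\frac{c_\varepsilon}{m^2}\Big(\frac mN\Big)^{p+\varepsilon}\le E(N,\theta)\le\frac{800}{m^2}\Big(\frac mN\Big)^{p}, \tag{1.2}$$

where $c_\varepsilon>0$ depends only on $\varepsilon$. So Nesterov's exponent can be sustained for about $(1-\theta)^{-1}$ iterations, and the silver exponent governs after that. The lower bound has a counterpart for the self-adaptive step $\tau$ with prescribed relaxation parameters, in terms of the associated convex function (Corollary 3.10).

The result does not cover viscosity terms, negative parameters or the best intermediate iterate. Nor does it cover general adaptive rules, which can beat the silver rate [1]. Our hard problems use proximal mappings that are not projections. For $\theta=0$, the bound of [9] is sharper than ours because it has no $\varepsilon$.

The lower bound builds on the chains of checkpoints of [14, 10] and on the idea in [20] of bending the trajectory and then switching a component off. Those constructions treat gradient descent, where a step is complete after one iteration. Under inertia, the effects of many steps overlap. We introduce a bending construction that allows this overlap, and a second kind of transfer that exploits the velocity of the iterates. The second transfer yields the correct power of $m$. For the upper bound, we show that an inertial block can satisfy exactly the inequality of one long proximal step. Such blocks are then joined by the silver rule of [2, 7].

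Section 2 collects the auxiliary facts. Section 3 proves both bounds in (1.2) and their consequences. Section 4 gives a numerical example.

## 2. PRELIMINARIES

A convex function is called *$L$-smooth* if its gradient is $L$-Lipschitz. For a proper lower semicontinuous convex function $F$ on a Hilbert space, the Moreau envelope is

$$e_F(w)=\min_y\{F(y)+\tfrac12\|w-y\|^2\},$$

and $\operatorname{prox}_F(w)$ is the minimizing point.

**Lemma 2.1.** [4, 15] *The function $e_F$ is convex and $1$-smooth, $e_F\le F$, and $\nabla e_F=I-\operatorname{prox}_F$. It has the same minimizers and the same infimum as $F$. Moreover, $\nabla e_F(w)=g$ if and only if $g\in\partial F(w-g)$. Conversely, every $1$-smooth convex function is a Moreau envelope.*

**Lemma 2.2.** *For each $q\in(0,1/p)$ there is $c>1$ such that*

$$x,y\ge0,\quad x+y+cxy=1\quad\Longrightarrow\quad x^q+y^q\ge1. \tag{2.1}$$

**Proof:** We first prove (2.1) for $c=1$ and the exponent $q_0=1/p$. Put $y=(1-x)/(1+x)$ and $G(x)=x^{q_0}+y^{q_0}$. Then $G=1$ at $0$, $\sqrt2-1$ and $1$, and $G>1$ at interior points near $0$ and $1$. The derivative $G'$ has the sign of

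$$k(x)=(q_0-1)\log(x/y)+2\log(1+x)-\log2 .$$

The expression $x(1-x^2)k'(x)=(q_0-1)(1+2x-x^2)+2x(1-x)$ is a nonzero quadratic, so $G'$ has at most three zeros in $(0,1)$. One is $\sqrt2-1$, and Rolle's theorem gives one on each side of it. A further solution of $G=1$ would give a fourth zero. Hence $G\ge1$.

Now let $q<q_0$ and $c\le2$. If $x\le3^{-1/(1-q)}$, then $x^q+y^q\ge3x+y\ge1$, and the same holds with $x$ and $y$ exchanged. So if (2.1) failed along a sequence $c\downarrow1$, a limit point $(x,y)\in(0,1)^2$ would satisfy $x+y+xy=1$ and $1\ge x^q+y^q>x^{q_0}+y^{q_0}$. This contradicts the first part. ∎

The next lemma is a weighted form of the splitting argument used in [10, 20].

**Lemma 2.3.** *Let $q,c$ be as in Lemma 2.2. Consider a list $a_0,b_1,a_1,\dots,b_r,a_r$ with $a_i>0$ and $b_i\ge0$. For $J=\{j_1<\dots<j_k\}$, deleting the entries $b_j$, $j\in J$, cuts the list into pieces with sums $s_0,\dots,s_k$. Put*

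$$C(J)=s_0\prod_{i=1}^k\frac{c\,s_i}{b_{j_i}}\in(0,\infty].$$

*Then $\min_JC(J)\le\big(\sum_ia_i^q\big)^{1/q}$.*

**Proof:** We use induction on $r$, the case $r=0$ being trivial. Fix the $a_i$. The minimum $M(b)=\min_JC(J)$ is continuous in $b$. The choice $J=\{j:b_j\ge1\}$ shows that $M(b)\to0$ as $\|b\|\to\infty$. We may therefore assume that $b$ maximizes $M$. Call $J$ *tight* if $C(J)=M$. No small change of $b$ can increase the costs of all tight sets.

Adding an index $j$ with $b_j>0$ to a set multiplies its cost by

$$\frac{cLR}{b_j(L+R+b_j)},$$

where $L,R$ are the sums of the two new pieces. This factor is strictly increasing in $L$ and in $R$. Adding indices one at a time, we obtain

$$C(J\cup J')\,C(J\cap J')\le C(J)\,C(J')$$

for sets of finite cost, with strict inequality when $J,J'$ are nonempty and disjoint. So intersections of tight sets are tight, and any two nonempty tight sets meet.

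If some $j$ belonged to all tight sets, decreasing $b_j$ would increase all their costs. Hence $\emptyset$ is tight. It is not the only tight set, since otherwise we could increase $b_1$. Let $J_1$ be a minimal nonempty tight set. Every nonempty tight set contains $J_1$.

Suppose that $J_1$ contains two indices $i,j$, with $b_i\ge b_j$. For small $\eta>0$, replace $b_i,b_j$ by $b_i+\eta+\eta^3$ and $b_j-\eta$. Their sum increases and their product decreases, so all tight costs increase. This is impossible, and therefore $J_1=\{j\}$ for some $j$.

With $L,R$ the sums on the two sides of $b_j$, we now have $M=L+R+b_j=cLR/b_j$. Applying (2.1) to $L/M$ and $R/M$ gives $M^q\le L^q+R^q$. No set of indices in the left sublist has cost below $L$, because adding $j$ to it would give a cost below $M$. By induction, $L^q\le\sum_{i<j}a_i^q$. In the same way $R^q\le\sum_{i\ge j}a_i^q$. ∎

To our knowledge, the following recurrence first appeared in the "lemniscate acceleration" of [12], a method for making gradients small. We prove the facts that we need.

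**Lemma 2.4.** *For each integer $K\ge1$ there are numbers $\sigma=R_0>\dots>R_{K-1}=1>R_K=0$ such that $a_j=R_{j-1}-R_j$ satisfies*

$$a_j^2=R_{j-1}\big(1-R_j^2/\sigma^2\big),\qquad 1\le a_j\le K\qquad(1\le j\le K), \tag{2.2}$$

*and $\sigma\ge K^2/\pi^2$.*

**Proof:** For $K=1$ take $\sigma=1$. Let $K\ge2$. For $1\le R\le\sigma$, the convex quadratic $y\mapsto(R-y)^2-R(1-y^2/\sigma^2)$ is nonnegative at $0$ and nonpositive at $R-1$. Let $R^+\in[0,R-1]$ be its smaller root, and put $R^+=0$ for $0\le R\le1$. Then $R^+$ is continuous in $(R,\sigma)$, and $R-R^+\le\sqrt R$.

Iterate this map from $R_0=\sigma$. The value $R_{K-1}$ is $0$ for $\sigma=1$ and exceeds $1$ for large $\sigma$. So it equals $1$ for some $\sigma$. For this $\sigma$, the equation in (2.2) holds and $a_j\ge1$. Since $\sqrt{R_{j-1}}-\sqrt{R_j}\le1$, we also have $a_j\le\sqrt\sigma\le K$.

Write $R_j=\sigma\cos^2\omega_j$ with $0=\omega_0<\dots<\omega_K=\pi/2$. Then

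$$\sqrt\sigma\cos\omega_{j-1}\sin\omega_j\le a_j=\sigma\sin(\omega_j-\omega_{j-1})\sin(\omega_j+\omega_{j-1})\le2\sigma(\omega_j-\omega_{j-1})\cos\omega_{j-1}\sin\omega_j .$$

Thus $\omega_j-\omega_{j-1}\ge1/(2\sqrt\sigma)$, and summation gives $K\le\pi\sqrt\sigma$. ∎

## 3. MAIN RESULT

We consider the SCFPP under the following conditions:

(B1) $S=\operatorname{prox}_\phi$ and $T=\operatorname{prox}_\psi$, where $\phi,\psi$ are proper, lower semicontinuous and convex;

(B2) $\|A\|\le1$ and $\Gamma\ne\emptyset$;

(B3) $\operatorname{dist}(x_0,\Gamma)\le1$.

Put

$$f(x)=e_\phi(x)+e_\psi(Ax)-\min\phi-\min\psi .$$

By Lemma 2.1, $f$ is convex and $2$-smooth, $\nabla f=z$, and $f$ vanishes exactly on $\Gamma$. The definition of the envelope gives $\mathcal R\le2f$.

**Algorithm 1.** *Prescribed inertial iteration with bound $\theta\in[0,1]$*

**Initialization:** *Before seeing the problem, choose $N\ge1$, and $\theta_n\in[0,\theta]$ and $h_n\ge0$ for $0\le n<N$. Put $x_{-1}=x_0$.*

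**Step $n$:** *Compute*

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-h_n\nabla f(w_n). \tag{3.1}$$

**Remark 1.** The quantity $E(N,\theta)$ is the infimum, over these parameters, of the supremum of $\mathcal R(x_N)$ over all problems satisfying (B1)–(B3). Throughout, $m=\min\{N,(1-\theta)^{-1}\}$, with $m=N$ if $\theta=1$. We shall also run (3.1) on other smooth convex functions in place of $f$.

### The upper bound

A *block* is a finite list of pairs $(\theta_n,h_n)$ whose first inertial parameter is $0$ and whose last step size is $1$. Run it on an envelope $e_F$ from a point $x$. Let $y$ be the last iterate and $g$ the last gradient used, so that $g\in\partial F(y)$. We say that the block has *rate* $\sigma$ if, for all $F$, $x$ and $u\in\operatorname{dom}F$,

$$\tfrac12\|y-u\|^2+\sigma\big(F(y)-F(u)\big)+\tfrac{\sigma^2}2\|g\|^2\le\tfrac12\|x-u\|^2. \tag{3.2}$$

The energy in the next proof combines those used for accelerated proximal methods [8] and for reducing the gradient norm [11, 13].

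**Lemma 3.1.** *For each $K\ge1$ there is a block of length $2K-1$ and rate $\sigma\ge K^2/\pi^2$, with step sizes in $\{0,1\}$ and inertial parameters in $[0,1-\frac1{2K}]$.*

**Proof:** Take the numbers of Lemma 2.4. For $0\le j<K$ put

$$U_j=\sigma^2/R_j^2,\qquad Q_j=(U_j-1)/2,\qquad P_j=Q_jR_j .$$

Put $\lambda_j=1-Q_{j-1}/Q_j$ for $1\le j<K$, and $\lambda_K=1$.

Fix $1\le j<K$, and write $a=a_j$, $U=U_j$ and $\delta=Q_j(a-1)$. By (2.2),

$$R_{j-1}=\frac{Ua^2}{U-1},\qquad R_j=\frac{a(U(a-1)+1)}{U-1},\qquad U_{j-1}=\frac{(U(a-1)+1)^2}{Ua^2}.$$

Since $(U(a-1)+1)^2-Ua^2=(U-1)(U(a-1)^2-1)$, it follows that

$$2P_{j-1}=U(a-1)^2-1,\qquad 2P_j=Ua(a-1)+a,\qquad 1-\lambda_j=\frac{2P_{j-1}}{Ua^2}. \tag{3.3}$$

Substitution now gives

$$\begin{gathered}P_j-P_{j-1}=a+\delta,\qquad P_{j-1}+\tfrac12a^2=(a+\delta)(a-1),\\ \lambda_jP_{j-1}-aQ_{j-1}=(a+\delta)(1-\lambda_j).\end{gathered} \tag{3.4}$$

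*An auxiliary iteration.* Start from $y_0=\zeta_0=x$ and write $d_j=\zeta_j-y_j$. For $1\le j\le K$ define

$$g_j=\nabla e_F(y_{j-1}+\lambda_jd_{j-1}),\qquad y_j=y_{j-1}+\lambda_jd_{j-1}-g_j,\qquad \zeta_j=\zeta_{j-1}-a_jg_j .$$

Then $g_j\in\partial F(y_j)$ and

$$d_j=(1-\lambda_j)d_{j-1}-(a_j-1)g_j. \tag{3.5}$$

Write $F_j=F(y_j)$. Put $\mathcal E_0=\frac12\|x-u\|^2$ and, for $1\le j<K$,

$$\mathcal E_j=\tfrac12\|\zeta_j-u\|^2+(\sigma-R_j)(F_K-F(u))+P_j(F_j-F_K)+Q_j\langle d_j,\zeta_j-y_K\rangle .$$

Terms with the coefficient $P_0=0$ are omitted below. The subgradient inequality at $y_j$ gives

$$\tfrac12\|\zeta_j-u\|^2-\tfrac12\|\zeta_{j-1}-u\|^2\le-a(F_j-F(u))-a\langle g_j,d_j\rangle-\tfrac{a^2}2\|g_j\|^2,$$

$$\delta(F_j-F_K)+P_{j-1}(F_j-F_{j-1})\le\delta\langle g_j,y_j-y_K\rangle+P_{j-1}\langle g_j,\lambda_jd_{j-1}-g_j\rangle .$$

By (3.5), the last term of the energy changes between $j-1$ and $j$ by

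$$-\delta\langle g_j,\zeta_j-y_K\rangle-aQ_{j-1}\langle g_j,d_{j-1}\rangle .$$

Adding these relations and using (3.4) and (3.5), we obtain

$$\mathcal E_j-\mathcal E_{j-1}\le(a+\delta)\big\langle g_j,\,-d_j+(1-\lambda_j)d_{j-1}-(a-1)g_j\big\rangle=0 .$$

At the end we have $\zeta_{K-1}=y_K+g_K$ and $P_{K-1}=Q_{K-1}=(\sigma^2-1)/2$. Also $F_{K-1}-F_K\ge\langle g_K,g_K-d_{K-1}\rangle$. Hence

$$\mathcal E_0\ge\mathcal E_{K-1}\ge\tfrac12\|y_K+g_K-u\|^2+(\sigma-1)(F_K-F(u))+\tfrac{\sigma^2-1}2\|g_K\|^2 .$$

Since $\langle g_K,y_K-u\rangle\ge F_K-F(u)$, the pair $(y_K,g_K)$ satisfies (3.2).

*Realization as a block.* Put $\kappa_K=1$ and, for $2\le j<K$,

$$\kappa_j=\frac{U_ja_j(a_j-1)}{U_j(a_j-1)+1}.$$

By (3.3), $1\le\kappa_j\le a_j$ and $(1-1/\kappa_j)(1-1/a_j)=1-\lambda_j$. The block begins with $(0,1)$. For $j=2,\dots,K$ it continues with the two pairs

$$(\theta_j',0),\ (\theta_j'',1),\qquad\text{where}\quad\theta_j'=\frac{a_{j-1}-1}{\kappa_j},\quad\theta_j''=\frac{\kappa_j-1}{a_j}. \tag{3.6}$$

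We claim that the $j$th unit step ends at $y_j$, and that the difference $V_j$ of the last two iterates at that moment satisfies $d_j=(a_j-1)V_j$. This is clear for $j=1$. If it holds for $j-1$, the next unit step evaluates the gradient at

$$y_{j-1}+\theta_j'(1+\theta_j'')V_{j-1}=y_{j-1}+\lambda_jd_{j-1},$$

and $V_j=\theta_j'\theta_j''V_{j-1}-g_j$. The claim for $j$ follows from (3.5).

Finally, $0\le\theta_j''\le1-1/a_j\le1-1/K$. By (3.3) and the formula for $U_{j-1}$,

$$(\theta_j')^2=\frac{2P_{j-2}+1}{2P_{j-1}+1}\le1-\frac1{a_{j-1}}\le1-\frac1K .$$

For $j=K$ the equality uses $U_{K-1}=2P_{K-1}+1$. Thus $0\le\theta_j'\le1-\frac1{2K}$. ∎

**Lemma 3.2.** *Let a block have rate $\sigma$, and put $b=\sqrt2-1$. Write the block twice, and increase the last step size of the first copy to $1+b\sigma$. The resulting block has rate $(1+\sqrt2)\sigma$.*

**Proof:** Put $G=\sigma F$. Let $y$ be the output of the unchanged first copy, and let $g\in\partial G(y)$ be $\sigma$ times its last gradient. The second copy starts at $y-bg$. Let $y',g'$ be its corresponding outputs. By (3.2) and the subgradient inequality,

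$$\tfrac12\|y'-u\|^2+G(y')-G(u)+\tfrac12\|g'\|^2\le\tfrac12\|y-u\|^2-b\big(G(y)-G(u)\big)+\tfrac{b^2}2\|g\|^2. \tag{3.7}$$

Put $\Delta=G(y)-G(y')$. Add (3.2) for the first copy and use $1-b^2=2b$. This gives

$$\tfrac12\|y'-u\|^2+(2+b)\big(G(y')-G(u)\big)+(1+b)\Delta+b\|g\|^2+\tfrac12\|g'\|^2\le\tfrac12\|x-u\|^2 .$$

Adding the cases $u=y$ and $u=y'$ of (3.7) gives $\|g'\|^2\le(1-b)\Delta+b^2\|g\|^2$. After division by $b$, this reads

$$(2+b)\|g'\|^2\le(1+b)\Delta+b\|g\|^2 .$$

Since $(2+b)+\frac12=\frac12(2+b)^2$, we obtain (3.2) with rate $(2+b)\sigma$. ∎

**Theorem 3.3.** *For all $N\ge1$ and $\theta\in[0,1]$, the parameters of Algorithm 1 can be chosen so that every problem satisfying (B1)–(B3) has*

$$\mathcal R(x_N)\le2f(x_N)\le800\,m^{-2}(m/N)^p .$$

**Proof:** Take $K=\max\{1,\lfloor m/2\rfloor\}\ge m/4$. The block of Lemma 3.1 has length at most $m$. Its inertial parameters are at most $\theta$, since for $K=1$ the only one is $0$, and otherwise $1-\frac1{2K}\le1-\frac1m\le\theta$.

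Apply Lemma 3.2 $k$ times, where $k$ is the largest integer with $2^km\le N$. Prefix pairs $(0,0)$ to reach length $N$. The resulting rate is

$$\sigma_N\ge\frac{2^{pk}K^2}{\pi^2}\ge\Big(\frac N{2m}\Big)^p\frac{m^2}{16\pi^2}.$$

By Lemma 2.1, $f/2=e_F$ for some $F$ with minimum $0$ attained on $\Gamma$. Use the block with all step sizes halved. Then (3.2) with $u=P_\Gamma x_0$ gives $f(x_N)\le2F(x_N)\le1/\sigma_N$. Since $32\pi^2\,2^p<800$, the theorem follows. ∎

### The lower bound

Write the points of $\mathbb R^2=\mathbb C$ as $(X,Y)$, and put $\mathcal Q=\{X\le0,\ Y\ge0\}$. We shall use the following observation twice. Suppose that $F\ge F_0$ are finite convex functions, that $F_0$ depends only on $X$, and that $F=F_0$ on a half-plane $Y\ge y$. Then their proximal mappings agree on that half-plane, so $\partial_Ye_F=0$ there.

The next lemma turns the gradient through almost a right angle with almost no loss of length. The path may move along any mixture of earlier gradients, as it does under inertia. The parameter $r$ runs backwards in time.

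**Lemma 3.4.** *There are numbers $c_0\in(1,2]$ arbitrarily close to $1$ for which the following holds. There exist $\Lambda,\Lambda_0\ge1$ and a curve $G:[0,\infty)\to[0,c_0]\times[-1,0]$, with $G_Y(0)=-1$ and $G=(c_0,0)$ on $[\Lambda,\infty)$. For every continuous piecewise linear path $W:[0,\infty)\to\mathbb R^2$ with*

$$W'(r)\in\operatorname{conv}G([r,\infty))\ \text{ a.e.},\qquad W(\Lambda)=(c_0(\Lambda_0+\Lambda),0), \tag{3.8}$$

*we have $W_X>0$, and there is a $1$-smooth convex function $\Psi\ge0$ such that*

$$\nabla\Psi(W(r))=G(r)\ \ (r\ge0),\qquad\Psi=0\ \text{on }\mathcal Q,\qquad\partial_Y\Psi=0\ \text{for }Y\ge4\Lambda .$$

**Proof:** For small $\alpha>0$ put $\eta=\frac15\sin\alpha$ and

$$\omega(r)=\min\{\eta\log(1+r),\ \tfrac\pi2-\alpha\},\qquad G(r)=(\tan\alpha-i)\,e^{(\tan\alpha+i)\omega(r)} .$$

Let $\Lambda$ be the first point where $\omega=\pi/2-\alpha$, and put $\Lambda_0=1+(\Lambda+1)\cot\alpha$. Then $c_0=G(\Lambda)$ is real and tends to $1$ as $\alpha\to0$. For small $\alpha$ we have $\Lambda\ge1$, $1\le|G|\le c_0\le2$ and $|G'|\le3\eta$. On $(0,\Lambda)$ the unit tangent of $G$ is $e^{i\omega(r)}$. So both coordinates of $G$ increase, from $(\tan\alpha,-1)$ to $(c_0,0)$. In particular $W_X\ge c_0\Lambda_0>0$.

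Put $Z=W-G$ and define the affine functions

$$L_u(w)=\langle G(0),w-Z(0)\rangle+\int_0^u\langle G'(v),w-Z(v)\rangle\,dv\qquad(u\ge0).$$

The gradient of $L_u$ is $G(u)$. Let $F=\max\{0,\sup_uL_u\}$ and $\Psi=e_F$.

*The gradients along $W$.* For $0<u<\Lambda$ and $v'\ge v\ge0$,

$$\langle e^{i\omega(u)},G(v')\rangle=|G(v')|\sin\big(\alpha+\omega(v')-\omega(u)\big)\ge\sin\alpha-2\eta\log^+\frac{1+u}{1+v}.$$

By (3.8), it follows that

$$\langle e^{i\omega(u)},Z'(v)\rangle\ge2\eta\Big(1-\log^+\frac{1+u}{1+v}\Big).$$

The mean of the logarithm over any interval with endpoint $u$ is at most $1$. Hence

$$(r-u)\langle G'(u),Z(r)-Z(u)\rangle\ge0\qquad(r\ge0),$$

so $u\mapsto L_u(Z(r))$ is largest at $u=r$. Moreover, $\langle G(0),Z'\rangle\ge|G(0)|(\sin\alpha-3\eta)\ge0$, which gives $L_0(Z(r))\ge0$. Thus $F(Z(r))=L_r(Z(r))$ and $G(r)\in\partial F(Z(r))$. By Lemma 2.1, $\nabla\Psi(W(r))=G(r)$.

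*The quadrant.* By (3.8), $Z_X(0)\ge c_0(\Lambda_0-1)$ and $0\le Z_Y(0)\le\Lambda+1$. Therefore $\langle G(u),Z(0)\rangle\ge0$ for all $u$. Since $L_u(Z(0))\le L_0(Z(0))=0$, we get $L_u(w)\le\langle G(u),w-Z(0)\rangle\le0$ for $w\in\mathcal Q$.

*The half-plane.* Write $L_\Lambda=c_0(X-X_0)$. From $L_\Lambda(Z(0))\le0\le L_\Lambda(Z(\Lambda))$ we get

$$0\le Z_X(\Lambda)-X_0\le Z_X(\Lambda)-Z_X(0)\le c_0\Lambda .$$

Let $(\Delta_X,\Delta_Y)=G(\Lambda)-G(u)$. The slope of the curve $G$ increases, so this chord, if nonzero, is at least as steep as the full chord. Hence $0\le\Delta_X\le c_0\Delta_Y$. Since $L_u\le L_\Lambda$ at $Z(\Lambda)$ and $Z_Y(\Lambda)=0$,

$$L_u(X_0,Y)\le c_0\Lambda\Delta_X-Y\Delta_Y\le0\qquad(Y\ge4\Lambda).$$

As $0\le G_X\le c_0$, we conclude that $F=\max\{0,L_\Lambda\}$ on this half-plane. The observation before the lemma completes the proof. ∎

Now fix parameters $\theta_n\in[0,\theta]$ and $h_n\ge0$. Without changing the iterates, we may put $\theta_0=0$ and $x_{-1}=0$. Put also $\theta_N=0$ and $w_N=x_N$. For $-1\le j\le n\le N$ define

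$$\pi_{j,n}=\theta_{j+1}\cdots\theta_n,\qquad\mu_{j,n}=\sum_{i=j}^n\pi_{j,i},\qquad\mu_j=\mu_{j,N},$$

where $\pi_{j,j}=1$. If $g_j$ denotes the gradient used at $w_j$, then

$$w_n=x_0-\sum_{0\le j<n}h_j\mu_{j,n}g_j .$$

So the eventual size of step $j$ is $\bar h_j=\mu_jh_j$. We have $\mu_j=1+\theta_{j+1}\mu_{j+1}$, and $1\le\mu_j\le\min\{m,N-j\}$ for $0\le j<N$. The recursion gives

$$1-\frac{\mu_{j,n}}{\mu_j}=\prod_{i=j}^n\Big(1-\frac1{\mu_i}\Big).$$

Thus $\mu_{j,n}/\mu_j$ is nonincreasing in $j$, and

$$\sum_{s<j<n}h_j\mu_{j,n}\le\frac{\mu_{s,n}}{\mu_s}\sum_{s<j<n}\bar h_j\qquad(-1\le s<n\le N). \tag{3.9}$$

**Definition 3.5.** A *chain* is a function $\Phi(x)=\sum_{i<d}\Phi_i(x^{(i)},x^{(i+1)})$ on $\mathbb R^d$, where each $\Phi_i$ is nonnegative, convex, $1$-smooth and zero at the origin. A number $D>0$ is *attainable at time* $t\in\{-1,\dots,N-1\}$ if there are a chain $\Phi$ and a threshold $\ell\ge0$ such that:

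(i) $\partial_d\Phi(x)=0$ whenever $x^{(d)}\ge\ell$;

(ii) iteration (3.1) on $\Phi$, started at the first unit vector, satisfies

$$w_n^{(d)}\le\ell\ \ (0\le n\le t),\qquad x_{t+1}^{(d)}-\ell\ge D/\mu_t,\qquad x_{t+1}^{(d)}-x_t^{(d)}\ge D/\mu_t .$$

If $D$ is attainable, so is every smaller positive number. The choice $d=1$, $\Phi=0$, $\ell=0$ shows that $1$ is attainable at time $-1$.

**Lemma 3.6.** *For each $c>1$ there is $B\ge100$, depending only on $c$, with the following property. Let $D$ be attainable at time $s$, let $s<t<N$, and let $h_t\ge B$. Then each of the numbers*

$$\text{(a)}\quad\frac{D\,\bar h_t\,\pi_{s,t}}{4\mu_s}\ \ (\text{if }\pi_{s,t}>0),\qquad\qquad\text{(b)}\quad\frac{D\,\bar h_t}{c\big(B\mu_s+\sum_{s<j<t}\bar h_j\big)}$$

*is attainable at time $t$.*

**Proof:** Apply Lemma 3.4 with $c_0\le\sqrt c$. Choose $B\ge\max\{100,2(\Lambda_0+\Lambda)\}$ so large that $1-4\Lambda/B\ge\max\{\frac12,c^{-1/2}\}$.

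Let $\Phi,\ell$ witness that $D$ is attainable. Put $X=x^{(d)}-\ell$, and let $Y$ be a new coordinate, initially zero. The numbers $\xi_s=x^{(d)}_{s+1}-\ell$ and $V=x^{(d)}_{s+1}-x^{(d)}_s$ are at least $\beta=D/\mu_s$. Put

$$\xi_n=\xi_s+V(\mu_{s,n}-1)\ge\beta\mu_{s,n}\qquad(n\ge s).$$

If the $(X,Y)$-components of the gradients after time $s$ are $g_j$, the $(X,Y)$-component of $w_n$ is

$$v_n=(\xi_n,0)-\sum_{s<j<n}h_j\mu_{j,n}g_j\qquad(s<n\le t). \tag{3.10}$$

We shall choose $\gamma>0$ and vectors $g_{s+1},\dots,g_t$ with nonpositive second coordinates, that of $g_t$ being $-\gamma$. We shall also find a $1$-smooth convex function $\Psi\ge0$ such that the points (3.10) satisfy

$$\begin{gathered}(v_n)_X\ge0,\quad\nabla\Psi(v_n)=g_n\quad(s<n\le t),\\ \Psi=0\text{ on }\mathcal Q,\qquad\partial_Y\Psi=0\text{ for }Y\ge\ell':=(v_t)_Y+4\Lambda\gamma .\end{gathered} \tag{3.11}$$

Suppose this has been done, and run the iteration on the chain $\Phi+\Psi(X,Y)$. Up to time $s$ the new term has zero gradient. For $s<n\le t$, induction and property (i) show that the planar component of $w_n$ is $v_n$, whatever the other coordinates do. Its second coordinate is nonnegative and nondecreasing, and so it stays below $\ell'$. At step $t$ the coordinate $Y$ lands $(h_t-4\Lambda)\gamma$ above $\ell'$, with velocity at least $h_t\gamma$. Hence

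$$(1-4\Lambda/B)\,\bar h_t\,\gamma\quad\text{is attainable at time }t. \tag{3.12}$$

For $y\ge0$, let $\Psi_y$ be the envelope of $\gamma\max\{0,X-Y,X-y-\gamma\}$. It vanishes on $\mathcal Q$, and $\partial_Y\Psi_y=0$ for $Y\ge y+\gamma$. By Lemma 2.1, its gradient is $\gamma(1,-1)$ wherever $X-Y\ge2\gamma$ and $Y\le y$.

*Proof of* (a). Put $\gamma=\beta\pi_{s,t}/2$. The sequence $\xi_n$ is nondecreasing, and $\xi_t-\xi_{t-1}\ge2\gamma$. So (3.11) holds with $g_n=0$ for $n<t$, $g_t=\gamma(1,-1)$ and $\Psi(X,Y)=\Psi_0(X-\xi_{t-1},Y)$. Now (3.12) gives (a).

*Proof of* (b). Put $o_n=\sum_{s<j<n}h_j\mu_{j,n}$ and

$$\kappa_0=\frac\beta{\Lambda_0+\Lambda},\qquad\kappa_1=\frac{\xi_t}{o_t+\Lambda_0},\qquad\kappa=\min\{\kappa_0,\kappa_1\},\qquad u_n=\frac{\xi_n}\kappa-o_n .$$

Define $\nu_s=-V/\kappa$ and $\nu_n=\theta_n\nu_{n-1}+h_n$. Then

$$u_n=\frac{\xi_s}\kappa-\sum_{s<i<n}\nu_i-\theta_n\nu_{n-1},\qquad u_n-u_{n+1}=h_n+\theta_{n+1}\nu_n\qquad(n>s).$$

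Once $\nu_n$ is nonnegative, it remains so. Let $n^*$ be the first index in $(s,t)$ with $\nu_n\ge0$, and let $n^*=t$ if there is none. We obtain

$$u_n\ge\Lambda_0+\Lambda\quad(s<n\le n^*),\qquad u_{n^*}\ge u_{n^*+1}\ge\dots\ge u_t\ge\Lambda_0. \tag{3.13}$$

*Case 1: $\kappa_0<\kappa_1$.* Take $\gamma=\kappa_0/2$ and $g_n=\gamma(1,-1)$ for all $n$. Then $(v_n)_X-(v_n)_Y=2\gamma u_n\ge2\gamma$. So (3.11) holds with $\Psi=\Psi_y$, where $y=(v_t)_Y$. Here $\gamma\ge D/(B\mu_s)$.

*Case 2: $\kappa_1\le\kappa_0$.* Put $\gamma=\kappa_1/c_0$, $r_n=u_n-\Lambda_0$ and $g_n=\gamma G(r_n)$. Then $r_t=0$, and so $n^*<t$. For $s<n\le n^*$ we have

$$g_n=\gamma(c_0,0),\qquad v_n=\gamma\big(c_0(\Lambda_0+r_n),0\big).$$

In the planar iteration with these gradients, $x_{n^*}-x_{n^*+1}=\nu_{n^*}g_{n^*}$. By induction, for $n^*\le n<t$ the vector $x_n-x_{n+1}$ is a nonnegative combination of $g_{n^*},\dots,g_n$ with total weight $\nu_n$. Since $v_n-v_{n+1}=h_ng_n+\theta_{n+1}(x_n-x_{n+1})$, it follows that

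$$v_n-v_{n+1}\in\gamma(r_n-r_{n+1})\operatorname{conv}G([r_n,\infty))\qquad(n^*\le n<t).$$

Define $W(r_n)=v_n/\gamma$ for $n^*\le n\le t$. Interpolate linearly, and continue beyond $r_{n^*}$ with derivative $(c_0,0)$. Then $W(r)=(c_0(\Lambda_0+r),0)$ for $r\ge\Lambda$. So (3.8) holds, and $W(r_n)=v_n/\gamma$ also for $s<n<n^*$. If $\widetilde\Psi$ is the function of Lemma 3.4, then $\Psi=\gamma^2\widetilde\Psi(\cdot/\gamma)$ satisfies (3.11). By (3.9) and $\mu_{s,t}\ge1$,

$$\gamma=\frac{\xi_t}{c_0(o_t+\Lambda_0)}\ge\frac D{c_0\big(\Lambda_0\mu_s+\sum_{s<j<t}\bar h_j\big)} .$$

In both cases (3.12) gives (b). ∎

**Lemma 3.7.** *The set $\{0,\dots,N-1\}$ can be divided into consecutive intervals $I_1,\dots,I_r$, with numbers $M_e\in[1,m]$, such that*

$$|I_e|\le\tfrac54M_e,\qquad\tfrac34M_e\le\mu_s\le2M_e,\qquad\pi_{s,t}\ge\tfrac14\qquad(s\le t\text{ in }I_e),$$

*and $\sum_eM_e^{2q}\le8Nm^{2q-1}$ for every $q\ge\frac12$.*

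**Proof:** Suppose that an interval starts at $j$, and put $M=\mu_j$. Let it end at $j+l$, where $l\le M/4$ is the largest integer such that $\mu_i\le2M$ for $j\le i\le j+l$. Since $M\le N-j$, we have $j+l<N$. For $s\le t$,

$$\mu_s\le(t-s)+\pi_{s,t}\mu_t .$$

On the interval, this first gives $\mu_t\ge3M/4$. It then gives $\pi_{s,t}\ge(3M/4-M/4)/(2M)=1/4$.

Call the interval *full* if $l=\lfloor M/4\rfloor$. A full interval has more than $M/4$ elements. Any other interval is followed by one whose number exceeds $2M$. Summing geometric series, we obtain

$$\sum_eM_e^{2q}\le2\sum_{e\ \mathrm{full}}M_e^{2q}\le2m^{2q-1}\cdot4N .\qquad∎$$

**Theorem 3.8.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all $N\ge1$, $\theta\in[0,1]$ and all parameters of Algorithm 1, there is a problem satisfying (B1)–(B3), in dimension at most $N+2$ and with $A=I$, such that*

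$$2f(x_N)\ge\mathcal R(x_N)\ge c_\varepsilon\,m^{-2}(m/N)^{p+\varepsilon}.$$

**Proof:** We may assume that $p+\varepsilon\le2$. Put $q=1/(p+\varepsilon)$, take $c$ from Lemma 2.2, and take $B$ from Lemma 3.6. We carry out the construction for one quarter of the given step sizes, which we again denote by $h_n$. At the end we divide the function by $4$.

*Step 1: each interval acts as a single step.* Call $j$ *long* if $h_j\ge B$. Let $b_e$ be the sum of $\bar h_j$ over the long indices in $I_e$. Let $t_1<\dots<t_l$ be these indices, and suppose that $\gamma\bar h_{t_1}$ is attainable at $t_1$. We claim that $\gamma b_e$ is attainable at $t_l$.

By Lemmas 3.6(a) and 3.7, passing from $t_i$ to $t_{i+1}$ multiplies an attainable number by at least $\bar h_{t_{i+1}}/(32M_e)$. Every long index in $I_e$ has $\bar h_j\ge64M_e$. For $x,y\ge64M_e$ we have $xy/(32M_e)\ge x+y$. The claim follows by induction.

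*Step 2: choice of the intervals.* Put $M_0=M_{r+1}=1$ and

$$a_e=5B(M_e^2+M_{e+1}^2)\quad(0\le e\le r),\qquad\Sigma=90BNm^{2q-1}.$$

Lemma 3.7 gives $\sum_ea_e^q\le\Sigma$. Increase $a_r$ to $\Sigma^{1/q}$. By Lemma 2.3 there is $J=\{j_1<\dots<j_k\}$, with piece sums $s_0,\dots,s_k$, such that

$$C(J)\le(2\Sigma)^{1/q},\qquad s_k\ge\Sigma^{1/q}. \tag{3.14}$$

Each $I_{j_i}$ contains a long index, because $C(J)$ is finite.

The indices of $I_e$ that are not long contribute at most $\frac52BM_e^2$ to $\sum\bar h_j$. Also $B\mu_s\le2BM_e^2$ for $s\in I_e$. Let $s$ be the last long index of $I_{j_{i-1}}$, or $s=-1$ if $i=1$, and let $t$ be the first long index of $I_{j_i}$. Then

$$B\mu_s+\sum_{s<j<t}\bar h_j\le s_{i-1}.$$

Now apply Lemma 3.6(b) and Step 1 alternately. We find that

$$D=\prod_{i=1}^k\frac{b_{j_i}}{c\,s_{i-1}}=\frac{s_k}{C(J)}$$

is attainable at the last long index $s$ of $I_{j_k}$, or at $s=-1$ if $k=0$. Moreover, $\sum_{s<j<N}\bar h_j\le s_k$. Let $\Phi,\ell$ be a witness. Each use of Lemma 3.6 adds one coordinate, so its dimension satisfies $d\le N+1$.

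*Step 3: the last component.* Put $X=x^{(d)}-\ell$ and add a coordinate $Y$, initially zero. Define

$$\alpha=(2s_k)^{-1/2},\qquad\delta=\frac{\alpha D}2,\qquad\chi(v)=\max_{0\le y\le\delta}\big(yv-\tfrac12y^2\big),\qquad\Psi_\pm=\chi(\alpha X\pm Y).$$

Run the iteration on $\Phi+\Psi_++\Psi_-$. By symmetry $Y$ stays zero. The new terms have zero gradient up to time $s$, and the $X$-derivative of their sum always lies in $[0,D/(2s_k)]$. Property (i), inequality (3.9) and induction give

$$X(w_n)\ge\frac{\mu_{s,n}}{\mu_s}\Big(D-\frac D{2s_k}\sum_{s<j<n}\bar h_j\Big)\ge\frac{\mu_{s,n}}{\mu_s}\cdot\frac D2\qquad(s<n\le N).$$

In particular $\alpha X(x_N)\ge\delta$. Together with (3.14), this yields

$$\|\nabla\Psi_-(x_N)\|\ge\delta,\qquad\Psi_-(x_N)\ge\frac{\delta^2}2,\qquad\delta^2=\frac{s_k}{8C(J)^2}\ge\frac{\Sigma^{-1/q}}{128}. \tag{3.15}$$

*Step 4: the split problem.* Each coordinate occurs in at most two terms of $\Phi$, so $\Phi$ is $2$-smooth. Since $\alpha\le1$, the functions $\Psi_+$, $\Psi_-$ and $\Psi_++\Psi_-$ are also $2$-smooth. By Lemma 2.1 there are $\phi,\psi$ with

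$$e_\phi=\tfrac14(\Phi+\Psi_+),\qquad e_\psi=\tfrac14\Psi_- .$$

Both functions are nonnegative and vanish at the origin, and $\|x_0\|=1$. So (B1)–(B3) hold with $A=I$. With the original step sizes, Algorithm 1 produces the iterates of Step 3. Hence

$$\mathcal R(x_N)\ge\|\nabla e_\psi(x_N)\|^2\ge\delta^2/16 .$$

Since $\Sigma^{1/q}=(90B)^{p+\varepsilon}m^2(N/m)^{p+\varepsilon}$, the theorem follows from (3.15). ∎

Theorems 3.3 and 3.8 together prove (1.2).

**Corollary 3.9.** *The optimal error of Algorithm 1 under (B1)–(B3) has the following properties as $N\to\infty$.*

(i) *For each fixed $\theta\in[0,1)$, $E(N,\theta)=N^{-p+o(1)}$.*

(ii) *For $0\le a\le1$, $E(N,1-N^{-a})=N^{-p-(2-p)a+o(1)}$.*

(iii) *For bounds $\theta(N)\in[0,1]$, we have $E(N,\theta(N))=O(N^{-2})$ if and only if $1-\theta(N)=O(1/N)$.*

**Proof:** By (1.2),

$$c_\varepsilon(N/m)^{2-p-\varepsilon}\le N^2E(N,\theta)\le800\,(N/m)^{2-p},$$

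and $N/m=\max\{1,N(1-\theta)\}$. For (i) and (ii), let $\varepsilon$ be arbitrarily small. For (iii), fix any $\varepsilon<2-p$. ∎

The last result concerns the step size and the inertial safeguard of Algorithm 1.2.

**Corollary 3.10.** *Let $\varepsilon>0$, and let $\theta_n\in[0,\theta]$, $\rho_n\ge0$ and $\epsilon_n>0$ be prescribed for $0\le n<N$. There are a problem satisfying (B1) and (B2) and a point $x_0\notin\Gamma$ for which iteration (3.1) with $h_n=\rho_n\tau(w_n)$ is well defined, satisfies $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and has*

$$f(x_N)\ge c_\varepsilon'\,m^{-2}(m/N)^{p+\varepsilon}\operatorname{dist}(x_0,\Gamma)^2 .$$

*Here $c'_\varepsilon>0$ depends only on $\varepsilon$.*

**Proof:** Carry out the preceding construction for the step sizes $\rho_n$. The function $\frac14(\Phi+\Psi_++\Psi_-)$ is $1$-smooth, and (3.15) bounds its value at $x_N$ from below. Add an independent coordinate $v$, starting at $1$, with the term $\eta v^2/2$. For small $\eta\in(0,1]$ this coordinate stays positive for $N$ steps, so the gradient never vanishes.

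Call the resulting function $f$, and take $S=I-\nabla f$ and $T=A=I$. Then $\tau(w_n)=1$, so $h_n=\rho_n$. Finally, replace $f$ by $R^2f(\cdot/R)$ and $x_0$ by $Rx_0$. All iterates are multiplied by $R$, and the safeguard holds when $R>0$ is small. ∎

## 4. NUMERICAL EXAMPLE

The values below come from the formulas of Section 3. We have not optimized the constants.

**Example 4.1.** For $K=3$, recurrence (2.2) reduces to $\sqrt\sigma\,(\sigma^2-2\sigma-1)=\sigma^2-1$. This gives $\sigma\approx4.163$ and $(a_1,a_2,a_3)\approx(1.613,\,1.550,\,1)$. By (3.6), the block of pairs $(\theta_n,h_n)$ is approximately

$$(0,1),\quad(0.437,0),\quad(0.260,1),\quad(0.550,0),\quad(0,1).$$

To join two copies, the last step size of the first copy is replaced by $1+(\sqrt2-1)\sigma\approx2.724$.

The benefit of inertia appears for larger $K$. If $\theta=0.999$, we may take $K=500$. Ten applications of Lemma 3.2 then guarantee $f(x_N)<5.9\cdot10^{-9}$ for $N=2^{20}$. The same construction with $K=1$, which has no inertia, guarantees about $2.2\cdot10^{-8}$.

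Corollary 3.9 gives the following optimal exponents.

| Bound on the inertial parameters | Optimal exponent of $1/N$ |
|---|---|
| $\theta=0$ | $1.272$ |
| $\theta=1/3$, as in the example of [18] | $1.272$ |
| any fixed $\theta<1$ | $1.272$ |
| $\theta=1-N^{-1/4}$ | $1.454$ |
| $\theta=1-N^{-1/2}$ | $1.636$ |
| $\theta=1-N^{-3/4}$ | $1.818$ |
| $\theta=1-N^{-1}$ | $2$ |
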